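# Behavior of Normalized Graph Laplacians at Rough Boundaries: Limits and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph Laplacian built from a point cloud acts as a first order operator at the boundary of the data. Existing analyses of this effect require regularity of the boundary and mostly concern the unnormalized Laplacian. We find the limits of the unnormalized, random walk and symmetric Gaussian graph Laplacians, for every density normalization $\alpha<2$, at any point where the sampling distribution has a tangent measure. No manifold, density or lower bound on the degrees is assumed. At points where the distribution is doubling, the tangent measure is also necessary. The fluctuations are sub-Gaussian for $\alpha<3/2$ for the first two Laplacians, and for $\alpha<\sqrt5-1$ for the symmetric one. We determine the tail exponents for the remaining $\alpha<2$ and show that the thresholds $\sqrt5-1$, $3/2$ and $2$ are all sharp. On smooth manifolds the result holds for every $\alpha$. There it replaces the exponent $nt^{d+1}\epsilon^2$ of Zhou and Belkin by $nt^{d/2}\epsilon^2$ and corrects their normalized limits.

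## 1 Introduction

Many methods for clustering, semi-supervised learning and dimensionality reduction start from a graph Laplacian with Gaussian weights of bandwidth $t$. At interior points of a $d$-dimensional manifold this operator, divided by $t$, approximates a weighted Laplace–Beltrami operator (Coifman and Lafon, 2006; Hein et al., 2007).

Zhou and Belkin (2011) studied what happens at the boundary. Their main theorem assumes a smooth boundary, a smooth positive density and $f\in C^3$. It states that the graph Laplacian of $f$, divided by $\sqrt t$, is within $\epsilon$ of a normal derivative outside an event of probability $2\exp(-nt^{d+1}\epsilon^2/C_0)$. They noted that Bernstein's inequality does better when $\alpha=0$, and expected an improvement for $\alpha\neq0$ as well.

The constraints that create boundaries in data need not be smooth. The support may have corners, cusps, or small detached pieces accumulating at a point. This matters most for normalized Laplacians, because they divide by degrees, and on such sets the degrees can be arbitrarily small.

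In this paper we assume only that the distribution has a limit when magnified around the point. Let $m$ be the order of the expected number of samples within distance $\sqrt t$ of the point, so $m=nt^{d/2}$ on a manifold. We prove that all three Laplacians converge when $\alpha<2$ and $m\to\infty$. The deviation probability is at most $C\exp(-m\epsilon^{2/\theta}/C)$, with $\theta$ as follows.

| Laplacian | $\theta=1$ (sub-Gaussian) | other $\alpha<2$ |
|---|---|---|
| unnormalized, random walk | $\alpha<3/2$ | $\theta<2(2-\alpha)$ |
| symmetric | $\alpha<\sqrt5-1$ | $\theta<(2-\alpha)(3+\alpha)/(2+\alpha)$ |

Every inequality in the table is sharp, including its strictness, and the limit theorem fails for $\alpha\geq2$. We also prove converse statements, which recover the geometric assumption from the convergence of the Laplacian.

The analysis changes the answer even for smooth boundaries. The degree function doubles across a layer of width of order $\sqrt t$, and this variation survives in the limit. As a result, the constants given by Zhou and Belkin for the unnormalized and random walk Laplacians are correct only at $\alpha=0$. The usual symmetric Laplacian applied to $f$ tends to $(3-2\sqrt2)f(x)$ at a boundary point, before any division by $\sqrt t$.

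### 1.1 Problem Setting

Let $X_1,\dots,X_n$ be i.i.d. from a Borel probability measure $\mu$ on $\mathbb R^N$, and put $h=\sqrt t$. The weight matrix is
$$W_{ij}=\frac1m e^{-|X_i-X_j|^2/t},\qquad m=n\,v(h),$$
where $v(h)>0$ is a volume factor, equal to $h^d$ for a positive density on a $d$-dimensional manifold. Let $W_\alpha=D^{-\alpha}WD^{-\alpha}$, where $D$ and $D_\alpha$ denote the diagonal matrices of row sums of $W$ and $W_\alpha$. The three Laplacians are
$$L^u_{\alpha,t,n}=D_\alpha-W_\alpha,\qquad L^r_{\alpha,t,n}=I-D_\alpha^{-1}W_\alpha,\qquad L^s_{\alpha,t,n}=I-D_\alpha^{-1/2}W_\alpha D_\alpha^{-1/2}.$$

Fix $x\in\operatorname{supp}\mu$ and set $\mu_h(E)=\mu(x+hE)/v(h)$. We say that $\mu$ has the *tangent measure* $\nu\ne0$ at $x$ if, for a suitable $v$, $\mu_h\to\nu$ vaguely as $h\to0$. This is the notion of Preiss (1987), except that we ask for a full limit. We call $\mu$ *thick* if $\mu(B(y,h))\geq c\,v(h)$ for all $y\in\operatorname{supp}\mu$ and all small $h$. The distributions considered by Zhou and Belkin are thick, and at boundary points their tangent measures are uniform on half-spaces.

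The boundary term already appears in Coifman and Lafon (2006, Lemma 9). Belkin et al. (2012) and Andersson and Avelin (2023) analyze the unnormalized Laplacian near boundaries and intersections of smooth pieces. Vaughn et al. (2024) give curvature corrections, and Peoples and Harlim (2021) observe that symmetric normalization is biased at a boundary. The exponent $nt^{d/2}\epsilon^2$ is known for compactly supported kernels in regular settings, with a prefactor $n$. See Hein et al. (2007) for interior points and Calder et al. (2020) for the unnormalized Laplacian on $C^3$ domains.

The closest work is Pal and Tewodrose (2025). Using blow-ups, they find the limit of the unnormalized Laplacian with $\alpha=0$ at cusps and at Lipschitz, continuously directionally differentiable boundary points, for $C^2$ densities and $f\in C^3$. They leave the normalized Laplacians open. They also treat geodesic kernels and second order terms, which we do not.

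Section 2 contains estimates for the degree functions. Section 3 states and proves the main result, Theorem 4. Section 4 gives examples, including those showing that the thresholds are sharp. Section 5 discusses the optimality of the sample size and of the geometric assumption.

## 2 Technical Preliminaries

Balls are closed unless stated otherwise, and $k(y,z)=e^{-|y-z|^2}$. For a measure $\sigma$ put
$$K_\sigma w(y)=\int k(y,z)w(z)\,d\sigma(z),\quad d_\sigma=K_\sigma1,\quad g_\sigma=K_\sigma(d_\sigma^{-\alpha}),\quad q_\sigma=(d_\sigma^\alpha g_\sigma)^{-1/2},$$
$$\mathcal L^u_\sigma\phi=\frac{g_\sigma\phi-K_\sigma(d_\sigma^{-\alpha}\phi)}{d_\sigma^{\alpha}},\qquad \mathcal L^r_\sigma\phi=\phi-\frac{K_\sigma(d_\sigma^{-\alpha}\phi)}{g_\sigma},\qquad \mathcal L^s_\sigma\phi=\phi-q_\sigma K_\sigma(q_\sigma\phi).$$
Let $\hat\mu_h=m^{-1}\sum_l\delta_{(X_l-x)/h}$. For $\bullet\in\{u,r,s\}$, the identity
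$$L^\bullet_{\alpha,t,n}f(x+hz)=\mathcal L^\bullet_{\hat\mu_h}[f(x+h\,\cdot)](z)\tag{1}$$
holds at the sample points and defines the usual extension to other points. Replacing $\hat\mu_h$ by $\mu_h$ defines the population operator $L^\bullet_{\alpha,t}$.

We use the following Bernstein form of Pinelis (1994, Theorem 3.4).

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in a separable Hilbert space, with $\|\xi_l\|\leq1$. For $\tau>0$, with probability at least $1-2e^{-\tau}$,*
$$\Big\|\sum_l(\xi_l-\mathbb E\xi_l)\Big\|\leq2\sqrt{n\tau\,\mathbb E\|\xi_1\|^2}+2\tau .$$

For $A\geq1$, let $\mathcal M(A)$ be the class of measures $\sigma$ such that, for all $R\ge1$:

- **(M1)** $\sigma(B(0,A))\geq1/A$ and $\sigma(B(0,R))\leq AR^A$;
- **(M2)** every 1-separated subset of $\operatorname{supp}\sigma$ has at most $AR^A$ points in $B(0,R)$.

Condition (M2) is automatic if $A\geq3^N$. We call $\sigma\in\mathcal M(A)$ thick if $\sigma(B(y,1))\geq1/A$ for all $y\in\operatorname{supp}\sigma$.

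Choose a maximal 1-separated subset $c_1,c_2,\dots$ of $\operatorname{supp}\sigma$, and partition the support into Borel *cells* $Q_i\subset B(c_i,1)$. Add $c_0=0$ and $Q_0=\emptyset$. Fix $Z\geq1$ and write
$$B_i=B(c_i,Z),\quad \sigma_i=\sigma(Q_i),\quad d_i=d_\sigma(c_i),\quad k_{ij}=k(c_i,c_j),\quad k_i=k_{i0}.$$

In an inequality involving cells $i$ and $j$, the notation $U\lesssim V$ means $U\leq Ce^{C(|c_i|+|c_j|)}V$. If only one cell is involved, only its center appears in the exponent. The constants depend only on $A,Z,\alpha$ and, later, $\theta$. We write $U\approx V$ if both $U\lesssim V$ and $V\lesssim U$. For instance, $k(y,z)\approx k_{ij}$ on $B_j\times B_i$.

These exponential factors are absorbed by any Gaussian decay. Indeed, (M2) and $|c_i|\leq|c_j|+|c_i-c_j|$ give
$$\sum_ie^{C|c_i|}k_{ij}^\lambda\leq C'e^{C'|c_j|}\qquad\text{for each fixed }\lambda>0.\tag{2}$$
A positive function $w$ is called *tame* if $w(z)\lesssim w(z')$ for all $i$ and all $z,z'\in B_i$.

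**Lemma 2.** *Let $\sigma$ be any measure carried by these cells that satisfies (M1). Suppose either that $\alpha<2$ and $a=\max(\alpha,1)$, or that $a=1$ and $d_i\gtrsim1$ whenever $\sigma_i>0$. Then:*

*(a) $|\nabla\log d_\sigma(y)|+|\nabla\log g_\sigma(y)|\leq C(1+|y|)$. The functions $d_\sigma,g_\sigma,q_\sigma$ are tame and lie between positive constants on $B_0$.*

*(b) $k_i\lesssim d_i\lesssim1$ and $k_{ij}\sigma_j\lesssim d_i$. In particular $\sigma_i\lesssim d_i$.*

*(c) If $\sigma_i>0$ and $0\leq\theta\leq1$, then $d_i^{-\alpha}\lesssim d_i^{-a}$ and $k_i\sigma_i^{1-\theta/2}d_i^{-\alpha}\lesssim k_i^{2-a-\theta/2}$.*

*(d) With $G_j=k_j+\sigma_jd_j^{-\alpha}$, we have $g_\sigma\gtrsim G_j$ on $B_j$, and*
$$\int_{Q_j}q_\sigma\,d\sigma\lesssim\sigma_jd_j^{-\alpha/2}G_j^{-1/2}\leq\sqrt{\sigma_j}.$$

**Proof.** Suppose $F=\int k(\cdot,z)\,d\rho(z)$ for a measure $\rho$, and $|\log F(y)|\leq C(1+|y|^2)$. The function $|y|^2+\log F(y)$ is the logarithm of a Laplace transform, so it is convex. Comparing it with its tangent plane at distance $1+|y|$ from $y$ gives $|\nabla\log F(y)|\leq C(1+|y|)$.

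By (M1),
$$A^{-1}e^{-(|y|+A)^2}\leq d_\sigma(y)\leq C(1+|y|)^A.$$
This proves (a) for $d_\sigma$ and the first part of (b). Restricting the integral defining $d_i$ to $Q_j$ gives the rest of (b).

The first claim of (c) follows from $d_i\lesssim1$ and $\alpha\le a$ in the first case, and from $d_i\approx1$ in the second. Then
$$\sigma_i^{1-\theta/2}d_i^{-\alpha}\lesssim d_i^{1-a-\theta/2}\lesssim k_i^{1-a-\theta/2},$$
because the exponent is nonpositive.

Restricting the integral defining $g_\sigma$ to $B(0,A)$ gives $g_\sigma(y)\geq ce^{-(|y|+A)^2}$. Restricting it to $Q_j$ gives $g_\sigma\gtrsim\sigma_jd_j^{-\alpha}$ on $B_j$. This proves (d).

Finally, with $\lambda=2-a>0$ we have $k(y,z)\leq\exp(2|y|^2/\lambda-(1-\lambda/2)|z|^2)$. By (c) with $\theta=0$ and by (2),
$$g_\sigma(y)\leq e^{2|y|^2/\lambda}\sum_iCe^{C|c_i|}k_i^{\lambda/2}\leq Ce^{2|y|^2/\lambda}.$$
So the convexity argument applies to $g_\sigma$ too. ∎

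**Lemma 3.** *Let $\sigma^l\in\mathcal M(A)$ converge vaguely to $\nu$. Assume that $\alpha<2$ or that all $\sigma^l$ are thick. Let $|\phi_l(y)|\leq M(1+|y|)$, and let $\phi_l$ converge locally uniformly to a continuous $\phi$. Then $\mathcal L^\bullet_{\sigma^l}\phi_l\to\mathcal L^\bullet_\nu\phi$ locally uniformly.*

**Proof.** Suppose $w_l$ converges locally uniformly to a continuous $w$. Suppose also that for each $Z$,
$$\sup_l\sup_{|y|\leq Z}\int_{|z|>R}k(y,z)|w_l(z)|\,d\sigma^l(z)\to0\qquad(R\to\infty).$$
Inserting a continuous cutoff and using vague convergence, we see that $K_{\sigma^l}w_l\to K_\nu w$ locally uniformly, with a finite continuous limit.

Apply this first to $w_l=1$, then to $d_{\sigma^l}^{-\alpha}$ and $d_{\sigma^l}^{-\alpha}\phi_l$, and last to $q_{\sigma^l}\phi_l$. The tail condition follows from (M1) in the first case. In the other cases it follows from (2), together with Lemma 2(c) at $\theta=0$ or Lemma 2(d). ∎

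## 3 Analysis of Graph Laplacians Near a Rough Boundary

Put $a=1$ if $\mu$ is thick, and $a=\max(\alpha,1)$ otherwise. Define
$$\theta^u=\theta^r=2(2-a),\qquad\theta^s=\frac{(2-a)(3+a)}{2+a}.$$
Then $\theta^u>1$ exactly when $a<3/2$, and $\theta^s>1$ exactly when $a<\sqrt5-1$. Also $\theta^s<\theta^r$ for $a<2$.

Write $\bar f=f-f(x)$. Since $L^u$ and $L^r$ annihilate constants, the distinction between $f$ and $\bar f$ matters only for $L^s$.

**Theorem 4.** *Let $\mu$ be a Borel probability measure on $\mathbb R^N$ with tangent measure $\nu$ at $x$. Let $f$ be a bounded Borel function that is differentiable at $x$, and let $\ell(y)=\nabla f(x)\cdot y$. Assume that $\alpha<2$ or that $\mu$ is thick. Fix $\bullet\in\{u,r,s\}$, $Z\geq1$, and $\theta\in(0,1]$ with $\theta<\theta^\bullet$.*

*(i) As $t\to0$, uniformly for $|z|\leq Z$,*
$$\frac1{\sqrt t}L^\bullet_{\alpha,t}\bar f(x+\sqrt t\,z)\to\mathcal L^\bullet_\nu\ell(z).$$

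*(ii) There are $C,t_0>0$ such that for all $t\leq t_0$, $n\geq1$ and $0<\epsilon\leq1$,*
$$P\Big(\sup_{|z|\leq Z}\frac1{\sqrt t}\big|(L^\bullet_{\alpha,t,n}-L^\bullet_{\alpha,t})\bar f(x+\sqrt t\,z)\big|\geq\epsilon\Big)\leq C\exp\Big(-\frac{m\epsilon^{2/\theta}}C\Big).$$

*(iii) Both statements remain true when $\bar f/\sqrt t$ and $\ell$ are replaced by the constant function $1$.*

In particular, the empirical operators converge in probability when $t\to0$ and $m\to\infty$, and almost surely when $t\to0$ and $m/\log n\to\infty$.

**Proof.** Step 1 gives the limit and reduces the rest to an inequality on $\mathcal M(A)$. Steps 2 and 3 control relative errors cell by cell. Step 4 treats $L^u$ and $L^r$, and Step 5 treats $L^s$.

**Step 1: Rescaling.** Choose $R_0\ge1$ such that $\nu$ charges the open ball of radius $R_0$ about $0$. For small $h$ we have $\mu_h(B(0,R_0))\geq c$ and $\mu_h(B(0,2R_0))\leq C$. Hence
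$$\mu(B(x,2r))\leq C\mu(B(x,r))\tag{3}$$
for small $r$, and therefore for all $r>0$ since $\mu$ is finite. Iterating (3) shows that $\mu_h\in\mathcal M(A)$ for one $A$ and all small $h$. If $\mu$ is thick, so are these $\mu_h$, after enlarging $A$.

The functions $\phi_h(y)=\bar f(x+hy)/h$ satisfy $|\phi_h(y)|\leq M|y|$ and converge locally uniformly to $\ell$. Lemma 3 now gives (i) and its counterpart in (iii).

For the rest, let $\sigma\in\mathcal M(A)$, with $\sigma$ thick in the thick case, and suppose $v\sigma$ is a probability measure. Let $Y_1,\dots,Y_n$ be i.i.d. from $v\sigma$, and put $m=nv$ and $\hat\sigma=m^{-1}\sum_l\delta_{Y_l}$. By (1) it suffices to prove that, for $|\phi(y)|\leq1+|y|$ and $0<\epsilon\le1$,
$$P\Big(\sup_{B_0}|\mathcal L^\bullet_{\hat\sigma}\phi-\mathcal L^\bullet_\sigma\phi|\geq\epsilon\Big)\leq C\exp(-m\epsilon^{2/\theta}/C),\qquad C=C(A,Z,\alpha,\theta).\tag{4}$$
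By linearity we may assume $1+|y|\leq\phi\leq3(1+|y|)$, so that $\phi$ is tame.

We will find $\eta_0\in(0,1]$ with the following property. For $m^{-1/2}\leq\eta\leq\eta_0$, the supremum in (4) is at most $C\eta^\theta$ outside an event of probability $Ce^{-m\eta^2}$. Taking $\eta=(\epsilon/C')^{1/\theta}$ with $C'$ large then gives (4), the case $\eta<m^{-1/2}$ being trivial.

From now on we drop the subscript $\sigma$ and mark quantities built from $\hat\sigma$ with a hat. Both measures use the cells of $\sigma$. Cells with $\sigma_i=0$ are almost surely empty and are omitted from sums.

**Step 2: The good event.** Put $\eta_{ij}=\eta(1+|c_i|+|c_j|)$. Let $\xi$ be a fixed Borel map from $Q_i$ to the unit ball of a separable Hilbert space. By Lemma 1,
$$\Big\|\int_{Q_i}\xi\,d(\hat\sigma-\sigma)\Big\|\leq2\eta_{ij}\sqrt{\sigma_i}+2\eta_{ij}^2\tag{5}$$
outside an event of probability $2e^{-m\eta_{ij}^2}$. We use (5) for at most five deterministic maps per pair $(i,j)$. Since $m\eta_{ij}^2\geq m\eta^2+|c_i|^2+|c_j|^2$, (M2) bounds the total failure probability by $Ce^{-m\eta^2}$.

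The choice $\xi=1$, $j=0$ gives
$$|\hat\sigma_i-\sigma_i|\leq\sigma_i/2+4\eta_{i0}^2.\tag{6}$$
Summing over cells yields $\hat\sigma(B(0,R))\leq CR^{A+2}$ and $\hat\sigma(B(0,A+2))\geq1/(2A)-C\eta^2$. So for small $\eta_0$, the measure $\hat\sigma$ satisfies (M1) with a larger constant.

In the thick case we also require $\hat\sigma(B(c_i,1))\geq1/(2A)$ for all $i\geq1$ with $|c_i|\leq\log m$. By Chernoff's bound this fails with probability at most $A(1+\log m)^Ae^{-m/(8A)}$, which is at most $Ce^{-m\eta^2}$ for small $\eta_0$. If $|c_i|>\log m$ and $\hat\sigma_i>0$, then $\hat\sigma_i\geq1/m\geq e^{-|c_i|}$. Thus $\hat d_i\gtrsim1$ whenever $\hat\sigma_i>0$.

In either case Lemma 2 applies to both $\sigma$ and $\hat\sigma$.

**Step 3: Relative errors.** For $U,V\geq0$ let $\delta(U,V)=|U-V|/\max(U,V)$, with $\delta(0,0)=0$. For positive arguments, $\delta=1-e^{-|\log(U/V)|}$. It follows that $\delta$ satisfies the triangle inequality and is subadditive under products. Also $\delta(U^\beta,V^\beta)\leq(1+|\beta|)\delta(U,V)$, and $\delta(\int w,\int w')\leq\sup\delta(w,w')$ for positive $w,w'$. Finally,
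$$|\sqrt U-\sqrt V|\leq\delta(U,V)\sqrt{\max(U,V)}\leq2|\sqrt U-\sqrt V|.\tag{7}$$

Write $K^iw=K(w1_{Q_i})$, $\bar\sigma_i=\sigma_i+\hat\sigma_i$ and $\rho_i=\min(1,\eta/\sqrt{\bar\sigma_i})$. Let $w$ be one of the four deterministic tame functions $1$, $d^{-\alpha}$, $d^{-\alpha}\phi$, $q\phi$. We claim that
$$\delta\big(K^iw(y),\hat K^iw(y)\big)\lesssim\rho_i\qquad\text{for all }y\in B_j.\tag{8}$$

To get uniformity in $y$ we use the Hilbert space of the kernel, as in Rosasco et al. (2010). There are unit vectors $F(y)$ with $k(y,z)=\langle F(y),F(z)\rangle$. For $y=c_j+y'\in B_j$ and $z=c_i+z'\in Q_i$, expanding the square gives
$$k(y,z)w(z)=b_0(y)\,b(z)\,\langle F(y'),F(z')\rangle .$$
Here $b_0>0$, and $b(z)$ is the multiple of $w(z)e^{2(c_j-c_i)\cdot z'}$ with $\sup_{Q_i}b=1$. Tameness gives $b\gtrsim1$, and $k(y',z')\geq e^{-(Z+1)^2}$. So the larger of the two integrals in (8) is $\gtrsim b_0(y)\bar\sigma_i$.

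By (5) with $\xi(z)=b(z)F(z')$, the left side of (8) is therefore $\lesssim\eta/\sqrt{\bar\sigma_i}+\eta^2/\bar\sigma_i$. It is also at most $1$, and (8) follows.

Now take $w=1$. The triangle inequality in $\ell^2$ gives, on $B_j$,
$$\big(\sqrt d-\sqrt{\hat d}\big)^2\leq\sum_i\big(\sqrt{K^i1}-\sqrt{\hat K^i1}\big)^2.$$
By (7) and (8), the $i$th term is $\lesssim\rho_i^2k_{ij}\bar\sigma_i\leq\eta^2k_{ij}$. Using (2), and then (7) with $\max(d,\hat d)\gtrsim\bar\sigma_j$, we obtain
$$|\sqrt d-\sqrt{\hat d}|\lesssim\eta\ \text{ on }B_j,\qquad\delta(d,\hat d)\lesssim\rho_j\ \text{ on }Q_j.\tag{9}$$

**Step 4: The unnormalized and random walk Laplacians.** For $\psi\in\{1,\phi\}$ put $I_i=K^i(d^{-\alpha}\psi)$ and $\hat I_i=\hat K^i(\hat d^{-\alpha}\psi)$. Comparing both with $\hat K^i(d^{-\alpha}\psi)$ and using (8) and (9), we get
$$\delta(I_i,\hat I_i)\lesssim\rho_i\quad\text{on }B_j.\tag{10}$$
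Since $\rho_i\leq\eta^\theta\bar\sigma_i^{-\theta/2}$, Lemma 2(c) gives, on $B_0$,
$$|I_i-\hat I_i|\lesssim\eta^\theta k_i\big(\sigma_i^{1-\theta/2}d_i^{-\alpha}+\hat\sigma_i^{1-\theta/2}\hat d_i^{-\alpha}\big)\lesssim\eta^\theta k_i^{2-a-\theta/2}.$$
The last exponent is positive, so the sum over $i$ is at most $C\eta^\theta$.

Thus on $B_0$ each of $d$, $g$ and $K(d^{-\alpha}\phi)$ differs from its empirical version by at most $C\eta^\theta$. All of them are bounded there, and $d,\hat d,g,\hat g$ are bounded below. This proves the claim for $\bullet=u,r$. It also gives $|q-\hat q|\leq C\eta^\theta$ on $B_0$.

**Step 5: The symmetric Laplacian.** Put $J_j=K^j(q\phi)$ and $\hat J_j=\hat K^j(\hat q\phi)$, evaluated on $B_0$. By Lemma 2(d),
$$J_j+\hat J_j\lesssim k_j\sqrt{\bar\sigma_j},$$
so both have bounded sums. It remains to show that $\sum_j|J_j-\hat J_j|\leq C\eta^\theta$.

If $\sigma_j\leq16\eta_{j0}^2$, then $\bar\sigma_j\lesssim\eta^2$ by (6), so $|J_j-\hat J_j|\lesssim\eta k_j$.

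Suppose instead that $\sigma_j>16\eta_{j0}^2$. By (6), $\sigma_j/4\leq\hat\sigma_j\leq2\sigma_j$. Hence $\eta^2\lesssim\min(d_j,\hat d_j)$, and (9) gives $\hat d_j\approx d_j$. So $\hat G_j\approx G_j$ as well. Lemma 2(d), (8) and (9) now yield
$$|J_j-\hat J_j|\lesssim T_j\Big(\rho_j+\sup_{Q_j}\delta(g,\hat g)\Big),\qquad T_j=k_j\sigma_jd_j^{-\alpha/2}G_j^{-1/2}.\tag{11}$$
The first term satisfies $T_j\rho_j\leq\eta k_j$.

For the second term, let $\beta_*=(3+a)/(2(2+a))\in(1/2,1)$. The assumption $\theta<\theta^s$ says that $\theta/2+\beta_*(a-1)<\beta_*$. We can therefore fix
$$\tfrac12<\gamma<\beta<\beta_*\quad\text{with}\quad\theta/2+\beta(a-1)\leq\gamma .$$
Take $\psi=1$ in Step 4. On $Q_j$,
$$\delta(g,\hat g)\leq\sum_i\delta(I_i,\hat I_i)\Big(\frac{I_i}g+\frac{\hat I_i}{\hat g}\Big).$$
Since $I_i/g\leq1$, we have $I_i/g\leq(I_i/g)^\beta$. We then use, in order, Lemma 2(c) and (d), the bounds $\sigma_i\lesssim d_i\lesssim1$, and the bound $d_i\gtrsim k_{ij}\sigma_j$:
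$$\rho_i\frac{I_i}g\lesssim\eta^\theta\sigma_i^{-\theta/2}\Big(\frac{k_{ij}\sigma_id_i^{-a}}{G_j}\Big)^\beta\lesssim\eta^\theta k_{ij}^\beta d_i^{-\gamma}G_j^{-\beta}\lesssim\eta^\theta k_{ij}^{\beta-\gamma}\sigma_j^{-\gamma}G_j^{-\beta}.$$
The same final bound holds for $\rho_i\hat I_i/\hat g$, because $\hat\sigma_j\approx\sigma_j$ and $\hat G_j\approx G_j$. By (10) and (2),
$$\sup_{Q_j}\delta(g,\hat g)\lesssim\eta^\theta\sigma_j^{-\gamma}G_j^{-\beta}.$$
The definition of $G_j$ gives $G_j^{1/2+\beta}\geq(\sigma_jd_j^{-\alpha})^{1-\gamma}k_j^{\beta+\gamma-1/2}$. Hence
$$T_j\sigma_j^{-\gamma}G_j^{-\beta}\leq k_j^{3/2-\beta-\gamma}d_j^{-\alpha(\gamma-1/2)}\lesssim k_j^{\lambda},\qquad\lambda=\tfrac32-\beta-\gamma-a(\gamma-\tfrac12).$$
The exponent $\lambda$ vanishes at $\beta=\gamma=\beta_*$ and decreases in both variables, so $\lambda>0$. Summing (11) over $j$ with (2) completes the proof. ∎

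The constant in (4) depends on the ambient dimension only through the growth and covering constant $A$.

We now specialize to boundaries. Let $\mathcal S$ be a $d$-dimensional embedded $C^1$ submanifold without boundary, let $x\in\mathcal S$, and let $\Omega\subset\mathcal S$ be any Borel set. Suppose that
$$\mu=p\,\mathcal H^d|_\Omega\ \text{ near }x,\qquad p\text{ is continuous at }x,\qquad p(x)>0,\qquad v(h)=h^d.\tag{12}$$
For a unit vector $\mathbf n\in T_x\mathcal S$ put $\mathcal S^+=\{y\in\mathcal S:\mathbf n\cdot(y-x)\geq0\}$. We call $\mathbf n$ an *approximate inner normal* if
$$\mathcal H^d\big((\Omega\,\triangle\,\mathcal S^+)\cap B(x,r)\big)=o(r^d).$$
By the De Giorgi–Federer theorem (Evans and Gariepy, 1992, §§5.7–5.8), a set of finite perimeter has such a normal at $\mathcal H^{d-1}$-almost every point of its measure-theoretic boundary.

Let $\Phi(r)=\pi^{-1/2}\int_{-\infty}^re^{-u^2}du$ and define
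$$M_j(\alpha)=\int_0^\infty r^j\,\Phi'(r)\Phi(r)^{-\alpha}dr,\qquad q_\alpha(r)=\Big(\Phi(r)^\alpha\int_0^\infty\Phi'(u-r)\Phi(u)^{-\alpha}du\Big)^{-1/2},$$
$$S_j(\alpha)=q_\alpha(0)\int_0^\infty r^j\,\Phi'(r)q_\alpha(r)\,dr .$$

**Corollary 5.** *Assume (12), and let $\Omega$ have approximate inner normal $\mathbf n$ at $x$. Let $f$ and $\alpha$ be as in Theorem 4. Then that theorem applies with $m=nt^{d/2}$. As $t\to0$ and $nt^{d/2}\to\infty$, in probability,*
$$\begin{aligned}
t^{-1/2}L^u_{\alpha,t,n}f(x)&\to-2^\alpha M_1(\alpha)\,\big(\pi^{d/2}p(x)\big)^{1-2\alpha}\,\partial_{\mathbf n}f(x),\\
t^{-1/2}L^r_{\alpha,t,n}f(x)&\to-\frac{M_1(\alpha)}{M_0(\alpha)}\,\partial_{\mathbf n}f(x),\\
t^{-1/2}L^s_{\alpha,t,n}\bar f(x)&\to-S_1(\alpha)\,\partial_{\mathbf n}f(x),\\
L^s_{\alpha,t,n}f(x)&\to(1-S_0(\alpha))\,f(x).
\end{aligned}$$
*If $\mu$ has a smooth positive density on a smooth compact manifold with boundary and $f\in C^2$, then for every real $\alpha$ the errors are $O_P(\sqrt t+(nt^{d/2})^{-1/2})$.*

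**Proof.** Writing $\mathcal S$ as a graph over $T_x\mathcal S$ shows that $\nu=p(x)\mathcal H^d|_H$, where $H=\{y\in T_x\mathcal S:y\cdot\mathbf n\geq0\}$. With $p_*=\pi^{d/2}p(x)$, integration in the directions orthogonal to $\mathbf n$ gives, on $H$,
$$d_\nu(y)=p_*\Phi(y\cdot\mathbf n),\qquad q_\nu(y)=p_*^{-1/2}q_\alpha(y\cdot\mathbf n).$$
The part of $\ell$ orthogonal to $\mathbf n$ integrates to zero by symmetry. This gives the four limits.

In the smooth case $\mu$ is thick, so $\theta=1$ is allowed and only the bias remains. Take a smooth chart $\Psi$ on a small half-ball $H\cap B(0,r_0)$, with $\Psi(0)=x$ and $D\Psi(0)$ the inclusion. Put $\Psi_h(u)=(\Psi(hu)-x)/h$. In this chart $\mu_h$ has density $p(x)+O(h|u|)$, and
$$|k(\Psi_hu,\Psi_hu')-k(u,u')|\leq Ch(|u|+|u'|)e^{-|u-u'|^2/2}.$$

Say that $w_h$ *matches* $w$ if both have polynomial growth on the respective supports, uniformly in $h$, and $|w_h(\Psi_hu)-w(u)|\leq Ch(1+|u|)^C$. In that case $K_{\mu_h}w_h$ matches $K_\nu w$. For $|u|\geq r_0/(2h)$ this follows from growth alone. For smaller $u$ it follows from the two estimates above, since the complement of the chart is at distance at least $c/h$.

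Matching is preserved by products, and by powers of functions lying between positive constants, as $d$ and $g$ do on the supports. Since $\phi_h$ matches $\ell$, the bias is $O(h)$. ∎

These limits differ from those stated by Zhou and Belkin (2011). Their Step 2 treats $\nabla d_t$ as bounded, whereas it has order $t^{-1/2}$ at the boundary. In effect $\Phi(r)$ is replaced by $\Phi(0)=1/2$.

The difference is present for every $\alpha\neq0$. First, $M_1(\alpha)\neq2^\alpha M_1(0)$, because $\Phi>1/2$ on $(0,\infty)$. Second, $M_1/M_0$ is strictly decreasing in $\alpha$, since its derivative is minus a covariance of the increasing functions $r$ and $\log\Phi(r)$.

For the symmetric Laplacian the difference appears already at $\alpha=0$. There $q_0=\Phi^{-1/2}$, so
$$1-S_0(0)=1-\sqrt2\int_{1/2}^1u^{-1/2}du=3-2\sqrt2 .$$
Hence $t^{-1/2}L^s_{0,t,n}f(x)$ diverges whenever $f(x)\neq0$.

## 4 Examples

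### 4.1 Corners and Cusps

Suppose that in (12) the magnified sets converge locally in measure to a cone of positive volume. Then $\nu$ is $p(x)$ times volume on that cone, and Theorem 4 gives all three limits. For a finite union of such pieces of the same dimension, the tangent measures add.

For a cusp, let $\mu$ be uniform on $\{(y_1,y')\in\mathbb R^d:0\leq y_1\leq1,\ |y'|\leq y_1^\beta\}$ with $\beta>1$, and put $b=\beta(d-1)$. With $v(h)=h^{b+1}$, the tangent measure at $0$ is a multiple of $r^b\,dr$ on the positive first axis. Therefore
$$t^{-1/2}L^r_{0,t,n}f(0)\to-\frac{\Gamma((b+2)/2)}{\Gamma((b+1)/2)}\,\partial_1f(0)$$
in probability as $t\to0$ and $nt^{(b+1)/2}\to\infty$. So the random walk Laplacian has a nonzero first order limit at the cusp, and its coefficient records the order of the cusp.

### 4.2 Sharpness of the Thresholds

**Theorem 6.** *Let $d\geq1$, $\alpha>1$ and $\bullet\in\{u,r,s\}$, and compute $\theta^\bullet$ with $a=\alpha$. There is a compact $\Omega\subset\mathbb R^d$ with approximate inner normal $e_1$ at $0$ such that, for the uniform distribution on $\Omega$ and $f(y)=y_1$ near $\Omega$:*

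- *if $\alpha\geq2$, conclusion (i) of Theorem 4 fails at $z=0$;*
- *if $\alpha<2$, conclusion (ii) fails at $z=0$ for every $\theta\geq\theta^\bullet$.*

**Proof.** Here $\asymp$ means equality up to factors bounded above and below independently of $l$. Let $h_l=e^{-l^5}$, $\omega=\omega_l=e^{-l^2}/l$ and
$$\Omega=\{y\in B(0,1):y_1\geq0\}\cup\bigcup_{l\geq l_0}h_lE_l,$$
with $l_0$ large. Each $E_l$ will consist of one or two balls centered on the negative first axis, at distance between $l$ and $Cl$ from $0$. Their volumes will be fixed positive powers of $\omega_l$. The added volume inside $B(0,r)$ is at most $r^d\sum_{h_l\leq r}|E_l|=o(r^d)$, so $e_1$ is an approximate inner normal.

At scale $h_l$, up to an irrelevant constant factor, the rescaled measure $\sigma$ is Lebesgue measure on $\Omega/h_l$. Call $(\Omega/h_l)\setminus E_l$ the *bulk*. It consists of a large half-ball, of balls within $e^{-l^4}$ of $0$, and of balls of radius at least $1$ at distance at least $e^{l^4}$ from $0$. Consequently the degrees are $\asymp1$ on the bulk. Within $1/l$ of $-le_1$, the bulk contributes $\asymp\Phi(-l)\asymp\omega$ to both $d$ and $g$.

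*A necessary condition for (ii).* Let $\alpha<2$. Delete from $\sigma$ one ball of $E_l$, of volume $\zeta$, and call the result $\sigma'$. Let $\Delta$ be the absolute change in the population value $t^{-1/2}L^\bullet_{\alpha,t}f(0)$ when $\mu$ is conditioned on avoiding that ball. Conditioning multiplies $\sigma'$ by $1+O(\zeta)$. This does not affect $\mathcal L^r$ or $\mathcal L^s$, and multiplies $\mathcal L^u$ by $1+O(\zeta)$.

The sample avoids the ball with probability at least $e^{-Cm\zeta}$. Given this event, the empirical value tends in probability to the conditioned population value as $n\to\infty$, by (4). If $\Delta\le2$, then (ii) with $\epsilon=\Delta/2$ implies, for large $n$,
$$\tfrac12e^{-Cm\zeta}\leq C\exp\big(-m(\Delta/2)^{2/\theta}/C\big).$$
Letting $n\to\infty$ gives
$$\Delta\leq C\zeta^{\theta/2},\quad\text{with $C$ independent of $l$.}\tag{13}$$

*One ball.* Let $E_l$ have center $-le_1$ and volume $\zeta=\omega$. Then $d_\sigma\asymp\omega$ on $E_l$. The ball contributes an amount
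$$b\asymp e^{-l^2}\omega^{1-\alpha}=l\omega^{2-\alpha}$$
to $g_\sigma(0)$, and $-(1+o(1))\,lb$ to $K_\sigma(d_\sigma^{-\alpha}y_1)(0)$. The bulk contributions and $d_\sigma(0)$ are bounded, and they change by $O(\omega)$ when the ball is deleted.

If $\alpha\geq2$, then $b\to\infty$, so $\mathcal L^u_\sigma y_1(0)$ and $\mathcal L^r_\sigma y_1(0)$ tend to $+\infty$. Also $q_\sigma(0)\to0$, while $q_\sigma\leq C$ on the bulk and $q_\sigma\leq C\omega^{-1/2}$ on $E_l$. So $\mathcal L^s_\sigma y_1(0)\to0\neq-S_1(\alpha)$. Thus (i) fails for all three Laplacians.

If $\alpha<2$ and $\bullet\in\{u,r\}$, then $b\to0$ and $\Delta\asymp lb\asymp l^2\zeta^{\theta^\bullet/2}$. This contradicts (13) for $\theta\geq\theta^\bullet$.

*Two balls.* Let $\alpha<2$ and $\bullet=s$. Put $\gamma=\alpha^2/(2-\alpha)>1$, and define $\lambda>0$ by $e^{-\lambda^2}=\omega^\gamma$, so that $\lambda\geq\alpha l$. Let $E_l=E'\cup E''$, where $E'$ has center $-le_1$ and volume $\omega^{1+\alpha}$, and $E''$ has center $-(l+\lambda)e_1$ and volume
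$$\zeta=\omega^{1+\alpha+\gamma}=\omega^{(2+\alpha)/(2-\alpha)}\leq\omega^3 .$$
We delete $E''$.

On $E'$ we have $d_{\sigma'}\asymp g_{\sigma'}\asymp\omega$. The kernel between $E'$ and $E''$ is $\asymp\omega^\gamma$. The kernel between $E''$ and the bulk, and also its integral over the bulk, is at most $Ce^{-(l+\lambda)^2}\leq C\omega^{3+\gamma}$. It follows that $d_\sigma\asymp\zeta$ on $E''$, and that $d_\sigma=(1+O(\zeta))d_{\sigma'}$ on $\operatorname{supp}\sigma'$.

The contribution of $E''$ to $g_\sigma$ is therefore $\asymp\omega^\gamma\zeta^{1-\alpha}=\omega$ on $E'$, and $O(\omega^4)$ on the bulk. Hence
$$q_{\sigma'}-q_\sigma\asymp\omega^{-(1+\alpha)/2}\ \text{ on }E',\qquad q_\sigma=(1+O(\omega^3))\,q_{\sigma'}\ \text{ on the bulk}.$$
Moreover $q_\sigma\le C$ on the bulk and $q_\sigma(0)\asymp1$. The direct contribution of $E''$ to $K_\sigma(q_\sigma y_1)(0)$ is $O(l\omega^{3+\gamma}\zeta^{1/2})$. The change on $E'$ thus dominates, and
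$$\Delta\asymp l\,e^{-l^2}\omega^{1+\alpha}\omega^{-(1+\alpha)/2}=l^2\omega^{(3+\alpha)/2}=l^2\zeta^{\theta^s/2}.$$
This contradicts (13) for $\theta\geq\theta^s$. ∎

## 5 Discussions and Implications

### 5.1 Optimality of the Sample Size

The common choices $\alpha=0,\frac12,1$ all lie in the sub-Gaussian range for all three Laplacians. For $L^u$ and $L^r$ we now show that the exponent $nt^{d/2}\epsilon^2$ cannot be improved, even on a smooth manifold and with any centering. We do not prove the corresponding statement for $L^s$.

**Theorem 7.** *In the setting of Corollary 5, let $\bullet\in\{u,r\}$, let $\partial_{\mathbf n}f(x)\neq0$, and let $\theta$ be as in Theorem 4. There is a constant $C$ such that, for small $t$ and $\epsilon$ with $nt^{d/2}\epsilon^{2/\theta}\geq C$ and for every real $c$,*
$$P\big(|t^{-1/2}L^\bullet_{\alpha,t,n}f(x)-c|\geq\epsilon\big)\geq\tfrac14\exp(-Cnt^{d/2}\epsilon^2).$$

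**Proof.** We use the standard change of measure argument. Let $0\leq\psi\leq1$ be continuous with compact support. Let $\mu^\tau$ be the probability measure with $\mu$-density proportional to $1+\tau\psi((y-x)/h)$, and put $\Lambda_h(\tau)=\mathcal L^\bullet_{(\mu^\tau)_h}\phi_h(0)$.

For small complex $\tau$, all densities and degrees change by factors $1+O(|\tau|)$. So the $\Lambda_h$ are holomorphic and uniformly bounded on a fixed disc. By Lemma 3 and Vitali's theorem they converge locally uniformly, with their derivatives, to $\Lambda(\tau)=\mathcal L^\bullet_{(1+\tau\psi)\nu}\ell(0)$.

Differentiation gives $\Lambda'(0)=\int\psi\,\Xi\,d\nu$, where
$$\Xi(z)=k(0,z)\Big(b_1\frac{\ell(z)-b_2}{d_\nu(z)^{\alpha}}+b_3\Big)-\alpha b_1\int k(0,y)k(y,z)\frac{\ell(y)-b_2}{d_\nu(y)^{\alpha+1}}\,d\nu(y)$$
for constants $b_1\ne0$, $b_2$, $b_3$. Take $z=R\mathbf n$ and use $k(0,y)k(y,z)=e^{-R^2/2}e^{-2|y-z/2|^2}$. As $R\to\infty$, the two terms are asymptotic to nonzero multiples of $Re^{-R^2}$ and $\alpha Re^{-R^2/2}$ respectively. So $\Xi(R\mathbf n)\neq0$ for large $R$. We choose $\psi$ supported near such a point, so that $\Lambda'(0)\neq0$.

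For $\tau=C\epsilon$ and small $h,\epsilon$, we then have $|\Lambda_h(\tau)-\Lambda_h(-\tau)|\geq4\epsilon$. One of these two values, say $\Lambda_h(\tau)$, is at distance at least $2\epsilon$ from $c$. By (4), the event in the theorem has probability at least $1/2$ under $(\mu^\tau)^{\otimes n}$. The likelihood ratio with respect to $\mu^{\otimes n}$ has second moment at most $(1+C\tau^2h^d)^n\leq e^{Cm\tau^2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### 5.2 Necessity of the Geometric Assumption

The geometric hypotheses of Theorem 4 and Corollary 5 can be recovered from their conclusions.

**Theorem 8.** *(a) Assume (12), and let $\mathbf n\in T_x\mathcal S$ be a unit vector. Then*
$$t^{-1/2}L^u_{0,t}f(x)\to-\tfrac12\pi^{(d-1)/2}p(x)\,\partial_{\mathbf n}f(x)$$
*for all bounded smooth $f$ if and only if $\mathbf n$ is an approximate inner normal of $\Omega$ at $x$.*

*(b) Let $\alpha<2$, and let $\mu$ satisfy the doubling condition (3) at $x$. Then $t^{-1/2}L^r_{\alpha,t}f(x+\sqrt t\,z)$ converges for all $z\in\mathbb R^N$ and all bounded smooth $f$ if and only if $\mu$ has a tangent measure at $x$.*

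**Proof.** Sufficiency was proved in Section 3.

(a) Take $f(y)=\mathbf n\cdot(y-x)$ near $x$, and let $U$ be a small neighborhood of $x$ in $\mathcal S$. Up to $o(1)$, the quantity $-t^{-1/2}L^u_{0,t}f(x)$ is the integral of $h^{-d-1}e^{-|y-x|^2/h^2}fp$ over $\Omega\cap U$. The integral over $\mathcal S^+\cap U$ has the same limit. Since $f\geq0$ on $\mathcal S^+\cap U$ and $f<0$ on the rest of $U$, subtraction gives
$$h^{-d-1}\int_{(\Omega\triangle\mathcal S^+)\cap U}e^{-|y-x|^2/h^2}|f|\,p\,d\mathcal H^d\to0.$$
So for each $\epsilon>0$, the part of $(\Omega\triangle\mathcal S^+)\cap B(x,h)$ where $|f|\geq\epsilon h$ has measure $o(h^d)$. The remaining part has measure at most $C\epsilon h^d$. This proves (a).

(b) The operator $L^r$ does not depend on $v$. Fix a continuous $\chi$ with $1_{B(0,1)}\leq\chi\leq1_{B(0,2)}$, and take $v(h)=\int\chi((y-x)/h)\,d\mu(y)$. By (3), all $\mu_h$ lie in one class $\mathcal M(A)$ with $A\ge3^N$. So does the set $\mathcal T$ of their subsequential vague limits as $h\to0$. By vague compactness, it suffices to show that $\mathcal T$ has one element.

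Every $\nu\in\mathcal T$ satisfies $\int\chi\,d\nu=1$. For $r\geq2$ the dilate
$$\nu^{(r)}=\nu(r\,\cdot)\Big/\int\chi(y/r)\,d\nu(y)$$
also lies in $\mathcal T$, being a limit of the measures $\mu_{rh}$.

For linear $\ell$ we have $\mathcal L^r_\nu\ell=-\frac12\ell(\nabla\log g_\nu)$. By Lemma 3 and the assumed convergence, $\nabla\log g_\nu$ is the same for all $\nu\in\mathcal T$. Now $e^{|z|^2}g_\nu(z)$ is the Laplace transform of $e^{-|y|^2}d_\nu^{-\alpha}\nu$, evaluated at $2z$. By uniqueness of Laplace transforms, any $\nu_1,\nu_2\in\mathcal T$ satisfy
$$\nu_2=c\,(d_{\nu_2}/d_{\nu_1})^\alpha\,\nu_1.$$
By Lemma 2(a), the logarithm of this density is $C$-Lipschitz on $B(0,1)$, with $C$ independent of the pair.

Apply this to $\nu_1^{(r)}$ and $\nu_2^{(r)}$ and undo the dilation. We find that $\log(d\nu_2/d\nu_1)$ has essential oscillation at most $2CR/r$ on $B(0,R)$ for $R\leq r$. Letting $r\to\infty$ shows that the density is constant. The normalization then gives $\nu_1=\nu_2$. ∎
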